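# Exact Decomposition by Correlated Total Variation: Smoothness in Place of Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3DCTV-RPCA model separates a jointly low-rank and locally smooth matrix from sparse errors by minimizing the nuclear norms of its gradient maps. Its exact recovery theorem has the same form as that of Principal Component Pursuit (PCP), and no measure of smoothness appears in it. Can smoothness provably enlarge the class of exactly decomposable matrices? We show that it can. We introduce a roughness parameter $\nu$, which is at most $4\mu r$ for incoherence $\mu$ and rank $r$, and is much smaller for smooth data. For an $n_1\times n_2$ matrix with $n_1\ge n_2$, the single condition $\nu\le cn_2/\log^3n_1$ replaces all rank and incoherence assumptions under random corruption. With standard incoherence, $\nu\le n_2/4$ suffices. Both bounds have optimal order. When $\nu$ is a small constant, randomness is unnecessary: errors of local density below $1/4$ are corrected wherever they lie, and $1/4$ is optimal. On an explicit family, the largest recoverable rank under random corruption has order $n_2^{3/4}$, while PCP fails beyond order $n_2^{1/2}$ for every trade-off parameter.

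## 1 Introduction

Hyperspectral images and videos are strongly correlated across bands or frames, and they vary slowly between neighboring pixels. Peng, Wang, Zhang, Wang and Meng [1] encoded both priors in one regularizer, the three-dimensional correlated total variation (3DCTV). Given $M=X_0+S_0\in\mathbb R^{n_1\times n_2}$ with $S_0$ sparse, their 3DCTV-RPCA model is

$$\min_{X,S}\ \sum_{i=1}^3\|\nabla_iX\|_*+3\lambda\|S\|_1\quad\text{s.t.}\quad M=X+S.\tag{1}$$

For $n_1\ge n_2$, their main theorem states that (1) with $\lambda=1/\sqrt{n_1}$ is exact with high probability under three assumptions. All three gradient maps satisfy the standard and joint incoherence conditions with constant $\mu$. The rank satisfies $\mu r\le\rho_rn_2/\log^2n_1$. The support of $S_0$ is uniformly random with small constant density.

These are the requirements of PCP [2], moved to the gradient maps. The advantage of (1) over PCP is supported in [1] by experiments, and a tight rank bound with a finer description of $\mu$ is left there as an open problem.

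Our starting point is that the polar factor $U_iV_i^T$ of a gradient map enters the optimality conditions of (1) only through its difference $\nabla_i^T(U_iV_i^T)$. For smooth data this difference is far smaller than the factor itself. We show that it alone can control recovery. The contributions are as follows.

1. We define a roughness parameter $\nu\le4\mu r$ and prove exact decomposition under a bound on $\nu$ alone, with the same model and the same $\lambda$ as [1]. A second form of the theorem keeps standard incoherence, drops joint incoherence, and contains the theorem of [1].

2. We prove a deterministic guarantee. For sufficiently smooth data, (1) corrects a constant fraction of errors with adversarial positions and values, provided that their local density is below $1/4$.

3. We separate (1) from PCP by polynomial factors in the rank. For one stripe pattern, PCP fails on every matrix of rank above $25$, while (1) recovers matrices of rank of order $\sqrt{n_2}$.

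4. We show that the orders in the random theorem and the density $1/4$ in the deterministic theorem cannot be improved.

Section 2 reviews related work, Section 3 fixes notation, and Section 4 defines $\nu$. Section 5 states the guarantees and outlines their proofs. Section 6 treats the comparison with PCP and optimality, and Section 7 concludes. Full proofs are in the appendices. They do not use the theorem of [1].

## 2 Related Work

### 2.1 Robust PCA

PCP minimizes $\|X\|_*+\lambda\|S\|_1$ subject to $M=X+S$. Candès, Li, Ma and Wright [2] proved that it corrects a constant fraction of randomly placed errors when $\mu r\lesssim n_2/\log^2n_1$. Unequal corruption rates were treated in [3]. For deterministic supports, the analyses of [4], [5] require the corrupted fraction of each row and column to decrease with the rank.

Chen [6] showed that joint incoherence is unnecessary for matrix completion, and gave evidence from the planted clique problem that it cannot be dropped in general for robust PCA. The first family in Section 6 is a smoothed version of his block-diagonal example. For matrix completion, sample bounds with a single logarithm were recently obtained in [7], [8]. These works do not exploit smoothness.

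### 2.2 Robust PCA with Local Smoothness

The closest work is [1]. It has been extended to tensors [9], to dense noise [10], and to other linear filters [11]. The exact decomposition theorems of [9], [11] retain joint incoherence, a uniform support, and the squared logarithm. The authors of [11] note that their bounds do not improve on those for the plain nuclear norm. Feng and Wang [12] obtain statistical error bounds for a different estimator, which restricts the solution to a prescribed smooth space.

The principle that $\ell_1$ minimization removes locally sparse errors from a band-limited signal is due to Logan; see Donoho and Logan [13]. Our deterministic theorem is in this spirit, but it assumes neither a known signal space nor exact band limitation.

## 3 Notations and Preliminaries

We identify a tensor indexed by $(x_1,x_2,x_3)\in[h]\times[w]\times[s]$ with its $n_1\times n_2$ unfolding, where $n_1=hw$ and $n_2=s$. By symmetry we assume $h\ge w$. Put $n=\max(n_1,n_2)$ and $n_{(2)}=\min(n_1,n_2)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the spectral norm, and $\mathcal P_\Omega$ keeps the entries in $\Omega$. Logarithms are natural.

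On $\mathbb R^m$, let $(Dx)_t=x_{t+1}-x_t$, where $x_{m+1}$ is $0$, $x_1$ or $x_m$. Our theorems hold for each of these boundary conventions. Applying $D$ along each mode gives

$$\nabla_1X=D_1X,\qquad\nabla_2X=D_2X,\qquad\nabla_3X=XD_3^T.$$

We write $\nabla_i^T$ for the adjoints and use three elementary facts.

- **(D1)** Each row and column of $D$ has $\ell_1$ norm at most $2$. Hence $\|D\|\le2$.
- **(D2)** If $u\in\operatorname{range}(D)$, then $(D^Tu)_t=u_{t-1}-u_t$ for $t\ge2$.
- **(D3)** If $z$ is supported on an interval and sums to zero, its *primitive* $u_t=-\sum_{t'\le t}z_{t'}$ is supported on that interval. It satisfies $D^Tu=z$ and $\|u\|_\infty\le\|z\|_1/2$.

Let $X_0$ have rank $r\ge1$, and let $G_i=\nabla_iX_0=U_i\Sigma_iV_i^T$ be compact singular value decompositions. If $G_i=0$, we set $U_iV_i^T=0$.

A set $\Omega$ is **correctable** if $(X_0,S_0)$ is the unique solution of (1) for *every* $S_0$ supported in $\Omega$. The error values may therefore depend on both $X_0$ and $\Omega$. We use the same term for PCP.

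## 4 The Roughness of the Gradient Maps

The assumptions of [1], for $i=1,2,3$, are the standard incoherence conditions

$$\max_k\|U_i^Te_k\|_2^2\le\frac{\mu_0r}{n_1},\qquad\max_j\|V_i^Te_j\|_2^2\le\frac{\mu_0r}{n_2},\tag{2}$$

and the joint incoherence condition

$$\|U_iV_i^T\|_\infty^2\le\frac{\mu r}{n_1n_2}.\tag{3}$$

There $\mu_0=\mu$. We distinguish $1\le\mu_0\le\mu$, since (3) can force $\mu$ to be of order $r$ even when $\mu_0$ is bounded.

**Definition 1.** The *roughness* of $X_0$ is

$$\nu=n_1n_2\max_{i=1,2,3}\|\nabla_i^T(U_iV_i^T)\|_\infty^2.$$

**Proposition 1.** *Under (3), $\nu\le4\mu r$. Suppose in addition that the differences are periodic and that, along every mode, $X_0$ contains only discrete Fourier frequencies in $[-1/L,1/L]$, where $L\ge1$. Then $\nu\le4\mu r/L^2$.*

*Proof.* The first claim follows from (D1). For the second, each mode-$i$ fiber of $U_iV_i^T$ is a linear combination of mode-$i$ fibers of $G_i$. It thus extends to a trigonometric polynomial $f$ with frequencies in $[-1/L,1/L]$. Bernstein's inequality gives $\sup|f'|\le\sup|f|/L$, and hence $\sup_{\mathbb R}|f|\le2\max_{\mathbb Z}|f|$. Therefore $\|\nabla_i^T(U_iV_i^T)\|_\infty\le2\|U_iV_i^T\|_\infty/L$. ∎

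A bound on $\nu$ is thus a weakened form of (3), and smoothness at scale $L$ gains a factor $L^2$.

## 5 Recovery Guarantee of 3DCTV-RPCA

### 5.1 Conditions on the Support

Borrowing a term from probabilistic combinatorics, we call a random set $\Omega$ **$\rho$-spread** if $\mathbb P(A\subseteq\Omega)\le\rho^{|A|}$ for every set $A$. A uniform set of cardinality $m\le\rho n_1n_2$ is $\rho$-spread. So is any random set in which each entry has conditional probability at most $\rho$ given the others.

For deterministic supports, a *rectangle* is a set $I\times\{y\}\times J$ with intervals $I\subseteq[h]$ and $J\subseteq[s]$. Its *lines* are the subsets obtained by fixing $x_1$ or $x_3$. We call $\Omega$ **$(\alpha,\ell,\omega)$-sparse**, for $0<\omega\le1$, if the index set can be partitioned into rectangles with sides at most $\ell$ so that:

- $\Omega$ occupies at most a fraction $\alpha$ of each line of each rectangle;
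- the union $\Gamma$ of the rectangles meeting $\Omega$ occupies at most a fraction $\omega$ of each row and column of the matrix.

The second requirement is vacuous for $\omega=1$.

### 5.2 Main Theorems

**Theorem 1.** *There are numerical constants $c,C,\rho_s>0$ with the following property. Suppose that one of these conditions holds:*

*(a) $\min(h,s)\ge2\log n$ and*

$$\nu\le\frac{c\,n_{(2)}}{\log^3n};$$

*(b) $G_1$ and $G_3$ satisfy (2), and*

$$\nu\le\frac{n_{(2)}}4,\qquad\mu_0r\le\frac{c\,n_{(2)}}{\log n}.$$

*If $\Omega$ is $\rho_s$-spread, then with probability at least $1-Cn^{-10}$ it is correctable by (1) with $\lambda=1/\sqrt n$.*

Part (a) assumes no rank bound and neither (2) nor (3). Since $\nu\le4\mu r$, part (b) contains the theorem of [1] and saves one logarithm under its hypotheses. The larger gain is for smooth data. In the setting of Proposition 1, part (b) allows the joint constant to reach $\mu r=L^2n_{(2)}/16$.

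**Theorem 2.** *Let $0<\alpha<1/4$, and suppose that*

$$\omega\nu\le\frac{(1-4\alpha)^2}{36\,\ell^4}.$$

*Then every $(\alpha,\ell,\omega)$-sparse set is correctable by (1) with $\lambda=1/(3\ell^2\omega\sqrt{n_1n_2})$.*

For fixed $\alpha$ and $\ell$, the tolerated fraction of errors has order $\min(1,1/\nu)$. Once $\nu$ is small enough, we may take $\omega=1$, whatever the rank.

### 5.3 Flow of the Proof

The proof has three parts. First, we reduce exactness to an upper bound on $\|\mathcal P_\Omega H\|_1$ for all perturbations $H$.

Second, we write a locally sparse sign pattern as a small matrix plus a mixed difference $D_1^T\eta D_3$. Using a spatial and a spectral difference together is the key step. It makes the singular spaces appear only through $U_1^TD_1$ and $V_3^TD_3$, both of which are controlled by $\nu$. This proves Theorem 2.

Third, a random support is locally sparse only at a scale that varies with position. We select this scale by a Calderón–Zygmund stopping rule [14] and estimate all scales together. Symmetrization then handles arbitrary signs, and the theorem of Park and Pham [15] passes from independent supports to spread supports. No golfing scheme is needed.

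## 6 Comparison with PCP and Optimality

In this section $h=w=s$ is large, so $n=s^2$ and $n_{(2)}=s$. Fix a nonzero smooth function $\psi\ge0$ supported in $[1/4,3/4]$. Constants may depend on $\psi$. For integers $k$ with $k_0(\psi)\le k\le s$, let $\varphi_{k,a}(t)=\psi(t/k-a)$, and put $\chi=\varphi_{s,0}$. Define

$$X^{(r)}=\sum_{a=0}^{r-1}\varphi_{k,a}\otimes\chi\otimes\varphi_{k,a}\quad(s=rk),\qquad W^{(k)}=\chi\otimes\chi\otimes\varphi_{k,0}.$$

The tensor $X^{(r)}$ has rank $r$ after unfolding. It describes $r$ smooth regions, each active in its own group of bands. The unfolding of $W^{(k)}$ has rank one. Appendix C shows that

$$X^{(r)}:\ \ \mu_0\asymp1,\ \ \mu\asymp r,\ \ \nu\asymp\frac{r^4}{s^2};\qquad\quad W^{(k)}:\ \ \mu_0\asymp\frac sk,\ \ \nu\asymp\frac s{k^3}.\tag{4}$$

### 6.1 Separation from PCP

**Theorem 3.** *(i) Fix $0<\rho\le\rho_s$, and let $X_0=X^{(r)}$ and $m=\lfloor\rho s^3\rfloor$. If $r\le c's^{3/4}$, a uniform set of size $m$ is correctable by (1) with probability at least $1-Cn^{-10}$. Whatever $\lambda>0$ is used, no set of size $m$ is correctable by (1) if $r\ge C_\rho s^{3/4}$, or by PCP if $r\ge C_\rho s^{1/2}$.*

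*(ii) Let $5$ divide $s$, and let $\Omega=\{x_1+x_3\equiv0\bmod5\}$. For $X_0=X^{(r)}$ with $r\le c's^{1/2}$, this set is correctable by (1) with the $\lambda$ of Theorem 2. It is not correctable by PCP for any matrix of rank above $25$ and any $\lambda>0$.*

The set in (ii) corrupts every fifth image row, with an offset that moves from band to band. The table summarizes the recoverable ranks for $X^{(r)}$.

| Support | PCP, any $\lambda$ | Theorem of [1] | This paper |
|---|---|---|---|
| Uniform, constant density | $O(s^{1/2})$ | order $s^{1/2}/\log s$ | $\Theta(s^{3/4})$ |
| Stripes, density $1/5$ | at most $25$ | not covered | at least order $s^{1/2}$ |

### 6.2 Optimality of the Conditions

By (4) and Theorem 3(i), the bound on $\nu$ in Theorem 1(b) has the correct order. The next result shows that both logarithmic factors in Theorem 1 are necessary, and that $1/4$ in Theorem 2 cannot be raised.

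**Theorem 4.** *(i) Fix $0<\rho<1$, and let $\Omega$ contain each entry independently with probability $\rho$. There is a rank-one $X_0$ with $\nu\le C_\rho n_{(2)}/\log^3n$ and $\mu_0\le C_\rho n_{(2)}/\log n$ such that, with probability at least $1-e^{-s}$, the set $\Omega$ is not correctable by (1) for any $\lambda>0$.*

*(ii) Fix an even $\ell$ and $1/4<\alpha\le1/2$ with $\alpha\ell$ an integer, and let $\ell$ divide $s$. There are a rank-one $X_0$ with $\nu=O(s^{-2})$ and an $(\alpha,\ell,1)$-sparse set that is not correctable by (1) for any $\lambda>0$.*

## 7 Conclusion

We asked whether smoothness provably helps exact decomposition by 3DCTV-RPCA. The roughness $\nu$ gives a quantitative answer. It replaces $\mu r$ for random corruption, yields a guarantee for adversarial corruption, and separates the model from PCP by polynomial factors.

The gain requires smooth gradient maps, since sharp edges can make $\nu$ comparable to $\mu r$. We have not optimized the constants in Theorem 1 or the power of $\ell$ in Theorem 2. Extensions to dense noise and to the tensor model of [9] remain to be studied.

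## Appendix A: Deterministic Estimates and Proof of Theorem 2

Define

$$\mathcal P_{T_i^\perp}A=(I-U_iU_i^T)A(I-V_iV_i^T),\qquad\mathcal P_{T_i}A=A-\mathcal P_{T_i^\perp}A,$$

$$N_i(H)=\mathcal P_{T_i^\perp}\nabla_iH,\qquad N(H)=\sum_{i=1}^3\|N_i(H)\|_*.$$

Let $\Delta(H)$ be the objective of (1) at $(X_0+H,S_0-H)$ minus its value at $(X_0,S_0)$.

**Lemma 1.** *(i) If $S_0$ is supported in $\Omega$, then*

$$\Delta(H)\ge N(H)-3\sqrt{\frac{\nu}{n_1n_2}}\,\|H\|_1+3\lambda\big(\|H\|_1-2\|\mathcal P_\Omega H\|_1\big).$$

*(ii) If some $H$ has $N(H)=0$ and $\|\mathcal P_\Omega H\|_1>\|H\|_1/2$, then $\Omega$ is not correctable for any $\lambda>0$.*

*Proof.* By the formula for the subdifferential of the nuclear norm [16], its one-sided derivative at $G_i$ in direction $\nabla_iH$ is

$$\langle\nabla_i^T(U_iV_i^T),H\rangle+\|N_i(H)\|_*.$$

Part (i) follows from convexity, the definition of $\nu$, and the triangle inequality on $\Omega$.

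For (ii), replace $H$ by $-H$ if necessary so that $\sum_i\langle\nabla_i^T(U_iV_i^T),H\rangle\le0$. Take $S_0=\mathcal P_\Omega H$. The derivative of $\Delta(tH)$ at $t=0^+$ is at most $3\lambda(\|H\|_1-2\|\mathcal P_\Omega H\|_1)<0$. ∎

Put $P=U_1U_1^T$ and $Q=V_3V_3^T$, and let $a_k=PD_1e_k$ and $b_j=QD_3e_j$. For a matrix $\eta$, define

$$Y(\eta)=D_1^T(P\eta+\eta Q-P\eta Q)D_3.$$

Its entries are

$$Y(\eta)_{kj}=a_k^T(\eta D_3)e_j+e_k^T(D_1^T\eta)b_j-a_k^T\eta b_j.\tag{5}$$

**Lemma 2.** *We have $\|a_k\|_2^2\le\nu/n_1$ and $\|b_j\|_2^2\le\nu/n_2$. For all $\eta$ and $H$,*

$$\langle D_1^T\eta D_3,H\rangle\le\|Y(\eta)\|_\infty\|H\|_1+2\|\eta\|N(H).$$

*Proof.* Row $k$ of $D_1^TU_1V_1^T$ has Euclidean norm $\|a_k\|_2$, and each of its $n_2$ entries has square at most $\nu/(n_1n_2)$. The same argument for column $j$ of $U_3V_3^TD_3$ bounds $b_j$.

The columns of $V_1$ lie in the row space of $X_0$, which $D_3$ maps onto the row space of $G_3$. Hence $(I-Q)D_3V_1=0$, and

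$$\langle D_1^T\eta D_3-Y(\eta),H\rangle=\langle\eta,(I-P)D_1HD_3^T(I-Q)\rangle=\langle\eta,N_1(H)D_3^T(I-Q)\rangle.$$

The last expression is at most $2\|\eta\|\|N_1(H)\|_*$. ∎

**Lemma 3.** *Let $\xi$ be supported on a rectangle $B$ with sides at most $\ell$, and let $\|\xi\|_\infty\le1$.*

*(i) Suppose that $\xi$ is nonzero on at most a fraction $\alpha\in(0,1/4]$ of each line. Then $\xi=F+D_1^T\eta D_3$, where*

$$\|F\|_\infty\le2\alpha,\qquad\|\eta\|_\infty\le\ell^2/4,\qquad\|\eta D_3\|_\infty,\ \|D_1^T\eta\|_\infty\le\ell/2.$$

*(ii) In general, $\xi=F+\nabla_1^T\eta^1+\nabla_3^T\eta^3$, where $F$ equals the mean of $\xi$ on $B$ and $\|\eta^i\|_\infty\le\ell$.*

*All these matrices are supported in $B$ and are odd functions of $\xi$.*

*Proof.* Let $f(x_1)$ and $g(x_3)$ be the averages of $\xi$ over the two families of lines, and let $z$ be its mean on $B$.

(i) On $B$, set

$$F=f+g-z+\frac{z(f-z)(g-z)}{(\alpha+|z|)^2}.$$

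Both $f-z$ and $g-z$ have mean zero, so $F$ has the same line averages as $\xi$.

To bound $F$, we may assume $0\le z\le\alpha$ by oddness. The expression is affine in each of $f,g\in[-\alpha,\alpha]$, so its extremes occur at the corners. The corner values are

$$-2\alpha,\qquad-\frac{2\alpha z}{\alpha+z},\qquad2\alpha-z+z\frac{(\alpha-z)^2}{(\alpha+z)^2},$$

all of which lie in $[-2\alpha,2\alpha]$.

On each line, $\xi-F$ has sum zero and $\ell_1$ norm at most $3\alpha\ell\le\ell$. By (D3), its primitive along either mode is bounded by $\ell/2$. Taking a primitive along one mode preserves the zero sums along the other, and the two operations commute. Let $\eta$ be the result of applying both. Then $\|\eta\|_\infty\le\ell^2/4$, and $\eta D_3$ and $D_1^T\eta$ are the two single primitives.

(ii) Let $\eta^1$ be the mode-1 primitive of $\xi-g$ on $B$, and $\eta^3$ the mode-3 primitive of $g-z$ on $B$. Both arrays have entries bounded by $2$, so (D3) gives the claim. ∎

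**Proof of Theorem 2.** Fix $H\ne0$ and let $\xi=\mathcal P_\Omega\operatorname{sgn}(H)$. Apply Lemma 3(i) on each rectangle and sum. This gives $\xi=F+D_1^T\eta D_3$ with the same entrywise bounds, where $\eta$, $\eta D_3$ and $D_1^T\eta$ are supported in $\Gamma$.

The spectral norm is at most the geometric mean of the largest absolute row sum and column sum. Thus

$$\|\eta\|\le\frac{\ell^2}4\,\omega\sqrt{n_1n_2}=\frac1{12\lambda}.$$

Let $\tau=\ell^2\sqrt{\omega\nu}\le(1-4\alpha)/6$. Each column of $\eta D_3$ has Euclidean norm at most $(\ell/2)\sqrt{\omega n_1}$, and each row of $D_1^T\eta$ has norm at most $(\ell/2)\sqrt{\omega n_2}$. By (5) and Lemma 2,

$$\|Y(\eta)\|_\infty\le\ell\sqrt{\omega\nu}+\ell^2\omega\nu/4\le5\tau/4.$$

Consequently,

$$\|\mathcal P_\Omega H\|_1=\langle\xi,H\rangle\le\Big(2\alpha+\frac{5\tau}4\Big)\|H\|_1+\frac{N(H)}{6\lambda}.$$

Also $\sqrt{\nu/(n_1n_2)}=3\lambda\ell^2\omega\sqrt\nu\le3\lambda\tau$. Lemma 1(i) now gives

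$$\Delta(H)\ge3\lambda\Big(1-4\alpha-\frac{11}2\tau\Big)\|H\|_1>0.\qquad∎$$

## Appendix B: Proof of Theorem 1

### B.1 Probabilistic Tools

We use the following published results. The $\sigma_i$ are independent uniform signs, and $q\ge1$.

**(T1) Contraction** [17, Chapter 4]. For bounded $T\subset\mathbb R^m$,

$$\mathbb E\sup_{t\in T}\sum_i\sigma_i|t_i|\le\mathbb E\sup_{t\in T}\sum_i\sigma_it_i.$$

For vectors $v_i$ in a normed space and $|c_i|\le1$, we have $\mathbb E\|\sum_ic_i\sigma_iv_i\|^q\le\mathbb E\|\sum_i\sigma_iv_i\|^q$.

**(T2) Spectral norm.** For a matrix $A$ with independent centered entries, Latała's theorem [18] gives

$$\mathbb E\|A\|\le C\Big[\max_k\Big(\sum_j\mathbb EA_{kj}^2\Big)^{1/2}+\max_j\Big(\sum_k\mathbb EA_{kj}^2\Big)^{1/2}+\Big(\sum_{k,j}\mathbb EA_{kj}^4\Big)^{1/4}\Big].$$

By Talagrand's inequality [19], a convex $1$-Lipschitz function of independent variables in $[-1,1]$ is within $C\sqrt q$ of its mean in $L^q$. So if $A$ is $n_1\times n_2$, with entries in $[-1,1]$ that are each nonzero with probability at most $\pi$, then

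$$(\mathbb E\|A\|^q)^{1/q}\le C(\pi^{1/4}\sqrt n+\sqrt q).$$

**(T3) Selector processes** [15, Theorem 1.2]. There is a numerical constant $L_0$ with the following property. Let $E$ be finite, let $T\subset[0,\infty)^E$, and put $f(S)=\sup_{t\in T}\sum_{x\in S}t_x$. Let $E_p$ contain each point independently with probability $p$, and suppose that $0<\mathbb Ef(E_p)<\infty$. Then there is a family $\mathcal G$ of subsets of $E$ with $\sum_{G\in\mathcal G}p^{|G|}\le1/2$ such that every $S$ with $f(S)\ge L_0\mathbb Ef(E_p)$ contains a member of $\mathcal G$.

### B.2 Independent Random Signs

Define

$$\mathcal H=\{H:\|H\|_1+\sqrt n\,N(H)\le1\},\qquad\Psi(\xi)=\max_{H\in\mathcal H}\langle\xi,H\rangle.$$

**Lemma 4.** *For every $\theta\in(0,1/8]$ there are $p\in(0,\theta]$, $c>0$ and $n_0$ with the following property. Assume (a) or (b) of Theorem 1 with this $c$, and let $n\ge n_0$. Let $\xi$ have independent symmetric entries in $\{0,\pm1\}$, each nonzero with probability at most $p$. Then*

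$$\mathbb P\big(\Psi(\xi)>28\theta\big)\le20n^{-11}.$$

*Proof.* Set $\kappa=(\theta/14)^2$ and $c=(\kappa/32)^2$. Write $\gamma=4p^\theta$, and take $p\le\theta$ so small that $\gamma\le e^{-13}$. Step 5 decreases $p$ further.

Let $d=1$ in case (a) and $d=2$ in case (b). Let $K$ be the smallest power of two with $K^d\ge\log n$. In case (a), $K<2\log n\le\min(h,s)$. In case (b), $n_{(2)}\ge c^{-1}\log n$ and $h\ge\sqrt{n_1}$, so $K<2\sqrt{\log n}\le\min(h,s)$.

Each of $[h]$ and $[s]$ is therefore a union of two intervals whose lengths are multiples of $K$. The index set is covered by four boxes, each tiled by rectangles of size $K\times K$. Assign each entry of $\xi$ to one box containing it. Since $\Psi$ is subadditive, it suffices to prove, for $\xi$ supported in one box, that

$$\mathbb P\big(\Psi(\xi)>7\theta\big)\le5n^{-11}.\tag{6}$$

**Step 1: selection of squares.** Subdivide the tiles dyadically. In case (a), call a dyadic square of side $\ell$ *heavy* if one of its lines contains more than $\theta\ell$ nonzero entries of $\xi$. In case (b), call it heavy if it contains more than $\theta\ell^2$ nonzero entries in total.

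Among $m$ given entries, more than $\theta m$ are nonzero with probability at most $2^mp^{\theta m}$. Since $2\ell\le2^\ell$, in both cases

$$\mathbb P(B\text{ is heavy})\le\gamma^{\ell^d}.\tag{7}$$

Let $\mathcal E$ be the event that no tile of side $K$ is heavy. Then $\mathbb P(\mathcal E^c)\le n^2\gamma^{\log n}\le n^{-11}$.

Let $\mathcal B$ consist of the heavy dyadic squares of side less than $K$ that lie in no larger heavy dyadic square. This family depends only on the support of $\xi$. Its members are disjoint, and their sides satisfy $\ell^d<\log n$. Every nonzero entry is itself a heavy square, so on $\mathcal E$ the family covers the support.

The parent of each $B\in\mathcal B$ is not heavy. In case (a), each line of $B$ therefore has density at most $2\theta$. In case (b), $B$ has density at most $4\theta$.

**Step 2: decomposition.** In case (a), apply Lemma 3(i) with $\alpha=2\theta$ on each $B\in\mathcal B$. Put $\eta=\sum_B\eta_B$ and $Y_B=Y(\eta_B)$.

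In case (b), apply Lemma 3(ii). Put $\eta^i=\sum_B\eta^i_B$ and $Y_B=\sum_{i=1,3}\nabla_i^T\mathcal P_{T_i}\eta_B^i$.

In both cases let $Y=\sum_{B\in\mathcal B}Y_B$. The matrices $F_B$ have disjoint supports and entries bounded by $4\theta$. On $\mathcal E$ we obtain

$$\Psi(\xi)\le4\theta+\|Y\|_\infty+\frac{2\Theta}{\sqrt n},\tag{8}$$

where $\Theta=\|\eta\|$ in case (a) and $\Theta=\max(\|\eta^1\|,\|\eta^3\|)$ in case (b). In case (a) this follows from Lemma 2. In case (b) it follows from

$$\langle\nabla_i^T\eta^i,H\rangle=\langle\nabla_i^T\mathcal P_{T_i}\eta^i,H\rangle+\langle\eta^i,N_i(H)\rangle.$$

Given the support of $\xi$, the contributions of different squares are independent. They are also symmetric, because the maps in Lemma 3 are odd. Both $Y$ and $\Theta$ are defined on the whole probability space, and we estimate them without conditioning on $\mathcal E$.

**Step 3: the contribution of one square.** Fix an entry $(k,j)$. For all dyadic squares $B$ of side $\ell<K$, we construct deterministic numbers $u_B$ such that $|(Y_B)_{kj}|\le u_B$ whenever $B\in\mathcal B$, and

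$$u_B\le\frac{\kappa\ell^d}{\log n},\qquad\sum_{B\text{ of side }\ell}u_B^2\le\frac{\kappa\ell^6}{\log n}.\tag{9}$$

*Case (a).* Put $\delta^2=c/\log^3n$. By Lemma 2, all vectors $a_t$ and $b_t$ have norm at most $\delta$. Hence

$$|(D_1^Ta_k)_t|=|\langle a_t,a_k\rangle|\le\delta^2.$$

Since $a_k\in\operatorname{range}(D_1)$, (D2) shows that neighboring entries of $a_k$ along mode 1 differ by at most $\delta^2$. Any $K$ consecutive entries include one of size at most $\delta/\sqrt K$. The same reasoning applies to $b_j$, so

$$\|a_k\|_\infty,\ \|b_j\|_\infty\le\frac\delta{\sqrt K}+K\delta^2\le\beta:=\frac{3\sqrt c}{\log^2n}.$$

Let $I$ and $J$ be the sets of matrix rows and columns occupied by $B$. By (5) and Lemma 3(i), we may take

$$u_B=\ell\,\|a_k|_I\|_1\mathbf 1_{j\in J}+\ell\,\|b_j|_J\|_1\mathbf 1_{k\in I}+\ell^2\|a_k|_I\|_1\|b_j|_J\|_1.$$

Since $\ell<\log n$, we have $\ell^2\beta\le1$, and

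$$u_B\le2\ell^2\beta+\ell^4\beta^2\le3\ell^2\beta\le\frac{9\sqrt c\,\ell}{\log n}.$$

The squares of side $\ell$ form a product grid. Cauchy–Schwarz gives

$$\sum_Bu_B^2\le3(2\ell^3\delta^2+\ell^6\delta^4)\le9\ell^6\delta^2.$$

As $\kappa=32\sqrt c$, this proves (9).

*Case (b).* Put $\varepsilon=c/\log n$. For $i=1,3$, all entries of $U_iU_i^T$ and $V_iV_i^T$ have size at most $\varepsilon$. For a matrix unit $E$, it follows that

$$\|\mathcal P_B\mathcal P_{T_i}E\|_1\le2\ell\varepsilon+\ell^2\varepsilon^2\le3\ell\varepsilon,\qquad\|\mathcal P_{T_i}E\|_F^2\le2\varepsilon.$$

Let $A_i=\mathcal P_{T_i}\nabla_i(e_ke_j^T)$. By (D1), $\|\mathcal P_BA_i\|_1\le6\ell\varepsilon$ and $\|A_i\|_F^2\le8\varepsilon$.

Since $(Y_B)_{kj}=\sum_{i=1,3}\langle\eta_B^i,A_i\rangle$, we may take $u_B=\ell\sum_{i=1,3}\|\mathcal P_BA_i\|_1$. Then $u_B\le12\ell^2\varepsilon$ and $\sum_Bu_B^2\le32\ell^4\varepsilon$, which again gives (9).

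**Step 4: the entries of $Y$.** Let $t=\kappa^{-1/2}\log n$ and $\zeta_B=\cosh(tu_B)-1$. By (9), $tu_B\le\ell^d$, so $\zeta_B\le t^2u_B^2e^{\ell^d}$. Conditional independence and symmetry give

$$\mathbb Ee^{tY_{kj}}\le\mathbb E\prod_{B\in\mathcal B}(1+\zeta_B)\le\sum_{\mathcal S}\mathbb P(\text{all }B\in\mathcal S\text{ are heavy})\prod_{B\in\mathcal S}\zeta_B.$$

Here $\mathcal S$ ranges over all families of pairwise disjoint dyadic squares of side less than $K$. Disjoint squares are heavy independently. By (7) and (9),

$$\mathbb Ee^{tY_{kj}}\le\prod_B\big(1+\mathbb P(B\text{ is heavy})\,\zeta_B\big)\le\exp\Big(\log n\sum_{\ell\ge1}\ell^6(e\gamma)^\ell\Big)\le n.$$

Thus $\mathbb P(|Y_{kj}|>\theta)\le2ne^{-t\theta}=2n^{-13}$. A union bound yields

$$\mathbb P(\|Y\|_\infty>\theta)\le2n^{-11}.\tag{10}$$

**Step 5: the spectral norm.** Let $\tilde\eta$ be $\eta$, $\eta^1$ or $\eta^3$. Write $\tilde\eta=\sum_\ell\sum_{o\in[\ell]^2}\tilde\eta^{\ell,o}$, where $\tilde\eta^{\ell,o}$ keeps the entry at relative position $o$ in each member of $\mathcal B$ of side $\ell$.

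Given the support of $\xi$, the entries of $\tilde\eta^{\ell,o}$ are independent and symmetric. The entry belonging to $B$ has size at most $\ell^2\mathbf 1\{B\text{ is heavy}\}$.

Let $A^{\ell,o}$ have the entry $\sigma_B\mathbf 1\{B\text{ is heavy}\}$ at position $o$ of every dyadic square $B$ of side $\ell$, and zeros elsewhere. Its entries are independent. Applying (T1) conditionally, and then (T2) with (7), gives

$$(\mathbb E\|\tilde\eta^{\ell,o}\|^q)^{1/q}\le\ell^2(\mathbb E\|A^{\ell,o}\|^q)^{1/q}\le C\ell^2(\gamma^{\ell/4}\sqrt n+\sqrt q).$$

Take $q=11\log n$, and sum over $o$ and over the dyadic sides $\ell<\log n$:

$$(\mathbb E\|\tilde\eta\|^q)^{1/q}\le C\sqrt n\sum_{\ell\ge1}\ell^4\gamma^{\ell/4}+C\log^{9/2}n.$$

For $p$ small and $n_0$ large, depending only on $\theta$, this is at most $\theta\sqrt n/e$. Markov's inequality gives $\mathbb P(\Theta>\theta\sqrt n)\le2n^{-11}$. Together with (8), (10) and the bound on $\mathbb P(\mathcal E^c)$, this proves (6). ∎

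### B.3 Arbitrary Values and Spread Supports

Take $\theta=\min\{1/8,1/(348L_0)\}$, let $p$ and $c$ be given by Lemma 4, and set $\rho_s=p$. By enlarging $C$ in Theorem 1, we may assume that $n\ge\max(n_0,40/\theta)$. Define

$$\Phi(\Omega)=\max_{H\in\mathcal H}\|\mathcal P_\Omega H\|_1.$$

Let $\Omega_v$, for $1\le v\le n^{10}$, be independent Bernoulli($p$) sets with indicators $\delta_{v,x}$. Let $\xi_v$ have entries $\sigma_{v,x}\delta_{v,x}$. Since $\|H\|_1\le1$ on $\mathcal H$, symmetrization and (T1) give

$$\mathbb E\max_v\Phi(\Omega_v)\le p+2\,\mathbb E\max_{v,\,H\in\mathcal H}\sum_x\sigma_{v,x}\delta_{v,x}|H_x|\le p+2\,\mathbb E\max_v\Psi(\xi_v).$$

We always have $\Psi(\xi_v)\le1$. Lemma 4 and a union bound therefore show that

$$\mathbb E\max_v\Phi(\Omega_v)\le p+2(28\theta+20/n)\le58\theta\le\frac1{6L_0}.$$

Apply (T3) to the disjoint union of $n^{10}$ copies of the index set. Let $T$ consist of the vectors that equal $(|H_x|)_x$ on one copy, for some $H\in\mathcal H$, and vanish on the others.

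The resulting family $\mathcal G$ does not contain the empty set. Hence, for some $v$, the subfamily $\mathcal G_v$ of members lying in copy $v$ satisfies

$$\sum_{G\in\mathcal G_v}p^{|G|}\le\tfrac12n^{-10}.$$

Any set with $\Phi>1/6$, when placed in copy $v$, contains a member of $\mathcal G_v$. For a $p$-spread set $\Omega$, it follows that

$$\mathbb P\big(\Phi(\Omega)>1/6\big)\le\sum_{G\in\mathcal G_v}\mathbb P(G\subseteq\Omega)\le\tfrac12n^{-10}.$$

When $\Phi(\Omega)\le1/6$, homogeneity gives $6\|\mathcal P_\Omega H\|_1\le\|H\|_1+N(H)/\lambda$ for all $H$. In both cases of the theorem, $\nu\le n_{(2)}/4$, so $\sqrt{\nu/(n_1n_2)}\le\lambda/2$. Lemma 1(i) yields $\Delta(H)\ge\lambda\|H\|_1/2$ for every $S_0$ supported in $\Omega$. This proves Theorem 1. ∎

## Appendix C: Proofs for Section 6

**Proof of (4).** For $k\ge k_0$, the vectors $\varphi=\varphi_{k,a}$, $D\varphi$ and $D^TD\varphi$ are supported strictly inside the interval $(ak,(a+1)k)$. Taylor's formula and Riemann sums give

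$$\|\varphi\|_\infty\asymp1,\qquad\|\varphi\|_2\asymp k^{1/2},\qquad\|\varphi\|_1\asymp k,$$

$$\|D\varphi\|_\infty\asymp k^{-1},\qquad\|D\varphi\|_2\asymp k^{-1/2},\qquad\|D^TD\varphi\|_\infty\asymp k^{-2}.$$

Different values of $a$ give disjoint supports. The singular vectors of the gradient maps are therefore the normalized factors of the summands.

For $X^{(r)}$, the two maxima in (2) have orders $1/(ks)$ and $1/k$. Moreover,

$$\|U_iV_i^T\|_\infty\asymp k^{-1}s^{-1/2},\qquad\max_i\|\nabla_i^T(U_iV_i^T)\|_\infty\asymp k^{-2}s^{-1/2}.$$

For $W^{(k)}$, the maxima in (2) have orders $s^{-2}$ and $1/k$, and $\max_i\|\nabla_i^T(U_iV_i^T)\|_\infty\asymp s^{-1}k^{-3/2}$. Since $n_1n_2=s^3$, (4) follows. ∎

**Proof of Theorem 3.** The positive claim in (i) follows from (4) and Theorem 1(b). The stripe set is $(1/5,5,1)$-sparse, so the positive claim in (ii) follows from (4) and Theorem 2.

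For the negative claims, let $S_0$ be the indicator matrix of $\Omega$, and let $X_0=U\Sigma V^T$. Suppose that $(X_0,S_0)$ solves PCP. Compare it with $(X_0-tUV^T,S_0+tUV^T)$ for small $t>0$, and with $(X_0+S_0,0)$. This gives

$$\frac r{\|UV^T\|_1}\le\lambda\le\frac{\|S_0\|_*}{\|S_0\|_1}.\tag{11}$$

(i) Here $\|S_0\|_*/\|S_0\|_1\le\sqrt{s/m}\lesssim1/(s\sqrt\rho)$ and $\|UV^T\|_1\lesssim rk\sqrt s=s^{3/2}$. Thus (11) forces $r\lesssim\sqrt{s/\rho}$.

Now suppose that $(X_0,S_0)$ solves (1). Comparison with $(0,X_0+S_0)$ and with $(X_0+S_0,0)$ gives

$$\frac{r^2}{s^{5/2}}\asymp\frac{\|G_3\|_*}{\|X_0\|_1}\le3\lambda\le\frac{6\|S_0\|_*}{\|S_0\|_1}\lesssim\frac1{s\sqrt\rho}.$$

Hence $r\lesssim\rho^{-1/4}s^{3/4}$.

(ii) After permuting rows and columns, $S_0$ is block diagonal with five all-one blocks of size $(n_1/5)\times(n_2/5)$. So $\|S_0\|_*/\|S_0\|_1=5/\sqrt{n_1n_2}$. Every matrix of rank $r$ satisfies $\|UV^T\|_1\le\sqrt{rn_1n_2}$. Thus (11) forces $r\le25$. ∎

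**Proof of Theorem 4.** If $X_0=uv^T$ and all three gradient maps are nonzero, then every matrix $H=u'v^T+uv'^T$ has $N(H)=0$. In both parts we apply Lemma 1(ii) to such a matrix.

(i) Take $X_0=W^{(k)}$ with $k=\lfloor\log s/\log(1/\rho)\rfloor$. The bounds on $\nu$ and $\mu_0$ follow from (4). Each of the $s^2$ rows has its first $k$ entries in $\Omega$ with probability $\rho^k\ge1/s$, independently of the other rows. With probability at least $1-e^{-s}$, this happens for some row $t$. Then $H=e_t\varphi_{k,0}^T$ is supported in $\Omega$ and has $N(H)=0$.

(ii) Take $X_0=W^{(s)}$, so that $\nu\asymp s^{-2}$, and tile modes 1 and 3 by intervals of length $\ell$. Let $f$ be the indicator of the first halves of these intervals. Define

$$H(x)=X_0(x)\big(f(x_1)-f(x_3)\big).$$

Then $N(H)=0$, and $H\ne0$ for large $s$.

Within each tile, $H$ is supported on two quadrants that share no line. Each quadrant is a disjoint union of $\ell/2$ cyclic diagonals. Let $\Omega$ contain, from each quadrant, the $\alpha\ell$ diagonals on which $H$ has the largest $\ell_1$ mass. Every line then contains exactly $\alpha\ell$ points of $\Omega$, while

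$$\|\mathcal P_\Omega H\|_1\ge2\alpha\|H\|_1>\|H\|_1/2.\qquad∎$$
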